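# On the Number of Snapshots Needed to Infer a Random Sparse Cyber-Social Network from One Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known exact method for inferring a directed social network and its confirmation bias from one opinion trajectory needs more snapshots than there are individuals. We determine how many are needed in a random sparse network. Each of $n$ individuals has $d$ random neighbors of equal weight, where $(\ln n)^{50}\le d=n^{o(1)}$. Innate opinions are i.i.d. with a density bounded above and below, the information source is held at zero, the common piece-wise linear bias has slope of order $d^{-1/2}$, and measurements are noiseless. The observer knows only the form of the model and its inequality constraints. We prove that each individual has a sharp threshold at $\kappa\,d\ln n$ snapshots, with $\kappa$ given by a variational formula. Above it, a linear feasibility program returns her weights and bias parameters exactly. Below it, the data do not determine them. With high probability both statements hold for all individuals at once. Without confirmation bias, $\kappa=2$. With bias, $\kappa\ge2$, and for uniform innate opinions $\kappa$ tends to $\pi$ as the rescaled slope grows.

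## I. Introduction

Reconstructing who influences whom from measured states is a basic problem for networked systems. In a social network, individuals cannot be reset or excited one at a time, and a discussion happens only once. The natural data are a single opinion trajectory.

Mao and Akyol [1] showed that such a trajectory can determine both a directed network and the parameters of confirmation bias. They use the extension [2] of the Friedkin–Johnsen model [3]. Their method inverts an $n\times n$ data matrix, so it needs more than $n$ snapshots, and they leave large networks to future work.

Large social networks are sparse, and compressed sensing is widely used to reconstruct sparse networks from short time series [4], [5]. The guarantees we know of rely on many separate experiments [6], [7] or on a persistent random input [8]. One unforced trajectory offers neither. Its sensing matrix consists of successive powers of the unknown matrix applied to a single vector. A related dependence between signal and measurements is pointed out as an obstacle in [7, Sec. 4].

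This paper overcomes the dependence for a random network with equal weights, degree $(\ln n)^{50}\le d=n^{o(1)}$, bias slope of order $d^{-1/2}$ and noiseless data (Assumption 1). In that setting, the contributions are the following.

- We prove that $O(d\ln n)=n^{o(1)}$ snapshots determine the entire topology and all bias parameters. They are found by linear programming, with no sparsity penalty and no knowledge of $d$.
- We find the exact constant. With fewer snapshots, an individual's parameters cannot be distinguished from others that satisfy the model's constraints.
- We quantify the effect of confirmation bias. The threshold is $2d\ln n$ without bias and is never smaller with bias. For uniform innate opinions it tends to $\pi d\ln n$ as the rescaled slope grows.

Section II gives the model and two problem formulations. Sections III and IV solve them, and Section V concludes. Proofs are in the appendices.

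## II. Preliminaries

### A. Notation

We write $L=\ln n$. An event holds *w.h.p.* if its probability tends to one. It holds *w.o.p.* if its failure probability is $O(n^{-A})$ for every $A$. Positive constants $c,C$ do not depend on $n$.

The norm of a vector is $|\cdot|$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. An array $X=(X_j)_{j\le n}$ has mean $\operatorname{av}X$ and root mean square $\operatorname{rms}X$.

The average over the unit circle is $\oint$. We let $\mathcal H$ be the space of square-integrable functions on the circle with real Fourier coefficients, with inner product $\langle F,G\rangle=\oint F\bar G$ and norm $\|\cdot\|_2$. We identify $\mathbb R^T$ with $\operatorname{span}\{\zeta^{-1},\dots,\zeta^{-T}\}\subset\mathcal H$.

We use Bernstein's inequality, which also holds in Hilbert space [9]. In particular, if the $Z_t$ are independent and centered, with $|Z_t|\le b$ and $\sum\mathbb E|Z_t|^2\le v$, then $|\sum Z_t|\le C(L\sqrt v+L^2b)$ w.o.p.

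### B. Social Network Model

Individual $i$ has innate opinion $s_i=x_i(0)$. She gives weight $w_{ij}$ to individual $j\ne i$, and weight $\beta_i-\gamma_i|x_i(k)-u|$ to an information source with opinion $u$. As in Inference Problem I of [1], we take $u=0$. Then
$$x_i(k+1)=\Big(1-\sum_jw_{ij}-\beta_i\Big)s_i+\gamma_is_ix_i(k)+\sum_jw_{ij}x_j(k).\tag{1}$$
Let $\mathbf s=(s_i)$. Let $W$ be the matrix with off-diagonal entries $w_{ij}$ and diagonal entries $\gamma_is_i$.

**Assumption 1.** Fix $\theta,\beta>0$ with $\theta+\beta<1$, a number $\lambda\ge0$, and a probability density $\rho$ on $[0,1]$ that is bounded above and away from zero. Let $L^{50}\le d=n^{o(1)}$.

1. The $s_i$ have law $\rho$. The neighbor set $N_i$ is a uniform $d$-subset of the other individuals. All these choices are independent.
2. $w_{ij}=\theta/d$ for $j\in N_i$, and $w_{ij}=0$ otherwise.
3. $\beta_i=\beta$ and $\gamma_i=\gamma:=\lambda\sigma$, where $\sigma=\theta/\sqrt d$.

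**Remark 1.** Confirmation bias spreads the diagonal of $W$ over an interval of length $\gamma$. Each row of social weights has Euclidean norm $\sigma$. The parameter $\lambda$ is the ratio of the two, and $\lambda=0$ means that there is no bias.

### C. Related Prior Work

The increments $y(k)=x(k+1)-x(k)$ satisfy $y(k+1)=Wy(k)$. The method of [1] recovers $W$ once they span $\mathbb R^n$. This rank condition is necessary if the competing matrix may be any real matrix, as in the proof of [1, Thm. 2]. Later work treats noise [10] and rank conditions for general analytic systems [11].

Influence weights are nonnegative, however. Van Waarde, Tesi and Camlibel [12] gave a four-node undirected example in which sign constraints make a rank condition unnecessary. For general underdetermined systems, see [13]. Donoho and Tanner [14] found the threshold for nonnegative sparse recovery with an independent Gaussian sensing matrix. It is asymptotic to $2d\ln n$ in our range of $d$.

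Our proofs use least-squares dual certificates [15], Biane's map from free convolution [16], row removal and continuity arguments from random matrix theory [17], and the universality theorem of [18].

### D. Problem Formulation

The observer measures $x(0),\dots,x(T)$ exactly. A candidate $((\tilde w_{ij})_{j\neq i},\tilde\beta_i,\tilde\gamma_i)$ is *admissible* if
$$\tilde w_{ij}\ge0,\qquad 0\le\tilde\gamma_i\le\tilde\beta_i,\qquad \sum_j\tilde w_{ij}+\tilde\beta_i\le1.$$
Candidates need not be sparse, have equal weights, or share bias parameters.

**Definition 1 (Solvability).** Individual $i$ is *solvable* if her true parameters are the only admissible candidate that satisfies (1) for $k=0,\dots,T-1$.

**Inference Problem I:** Find the number of snapshots at which individuals become solvable, and infer their parameters.

**Inference Problem II:** Determine how confirmation bias changes this number.

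## III. Inference Problem I

### A. Solvability of Inference Problem I

Equation (1) is linear in the unknown parameters, so the following is a linear feasibility program.

> **Algorithm 1.** For each $i$, return any $\tilde\beta_i$, $\tilde\gamma_i$ and $\tilde w_{ij}\ge0$ that satisfy (1) for $k=0,\dots,T-1$.

Let $\mathcal Y_T=\operatorname{span}\{y(0),\dots,y(T-2)\}$.

**Lemma 1.** For large $n$, almost surely:

(a) Suppose that restriction to $N_i$ maps $\mathcal Y_T$ onto $\mathbb R^{N_i}$. Suppose also that $v^+,v^-\in\mathcal Y_T$ vanish on $N_i$, are positive outside $N_i\cup\{i\}$, and satisfy $v_i^-<0<v_i^+$. Then $i$ is solvable and Algorithm 1 returns her true parameters.

(b) If $i$ is solvable, then some nonzero $v\in\mathcal Y_T$ with $v\ge0$ vanishes on $N_i$, and also at $i$ when $\lambda>0$.

*Proof:* See Appendix A.

### B. Exact Solution to Inference Problem I

For $s\sim\rho$, put
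$$g(z)=\mathbb E\,(z-\lambda s)^{-1},\qquad m(z)=\mathbb E\,|z-\lambda s|^{-2}.$$
The function $m$ is infinite on $[0,\lambda]$. It decreases with $|\operatorname{Im}z|$ and, on the real axis, with the distance from $[0,\lambda]$. Its gradient does not vanish. Hence $\{m=1\}$ is an analytic Jordan curve around $[0,\lambda]$.

Let $\Psi(\zeta)=c_1\zeta+O(1)$, with $c_1>0$, map $\{|\zeta|>1\}$ conformally onto the exterior of this curve. It has real coefficients and extends univalently across the unit circle. Biane's map $\varphi(z)=z+g(z)$ has imaginary part $(1-m(z))\operatorname{Im}z$, so it is real on the curve. By reflection,
$$\varphi(\Psi(\zeta))=c_0+c_1(\zeta+\zeta^{-1}).\tag{2}$$
Define
$$R_s(\zeta)=\frac1{\Psi(\zeta)-\lambda s}.$$
On the unit circle, $c\le|R_s|\le C$ and $\mathbb E|R_s|^2=1$.

Consider triples $(b,u,u')$, where $b$ is a positive affine function on $[0,1]$ and $u,u'\in L^2(\rho;\mathcal H)$. Put
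$$U=\mathbb E[\bar R_su_s],\qquad \mathcal E(s)=\mathbb E_{s'\sim\rho}\big[\|R_su_{s'}\|_2^2+\|R_su'_{s'}\|_2^2\big].$$
The triple is *feasible at* $a\in[0,1]$ if, for almost every $s$,
$$\langle R_s,u_s\rangle=b(s),\tag{3a}$$
$$\langle R_a,U\rangle=0,\tag{3b}$$
$$\langle R_s,u'_s\rangle+\langle R_sR_a,U\rangle\le b(s).\tag{3c}$$
These constraints will come from the neighbors of an individual, from the individual herself, and from those who listen to her. Define
$$\kappa_\lambda(a)=\inf_{\text{feasible at }a}\ \max_{s\in[0,1]}\frac{2\mathcal E(s)}{b(s)^2}.\tag{4}$$

**Lemma 2.** The function $\kappa_\lambda$ is finite and continuous. If $\kappa_\lambda(a)<\kappa'$, then for each sign $\pm$ there are $\delta>0$ and a triple, smooth in $(s,\zeta)$, with the following properties for all $s$ and all $a'$ near $a$:

- (3a) holds, and $\pm\langle R_{a'},U\rangle\ge\delta$;
- (3c) holds at $a'$ with margin $\delta$;
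- $2\mathcal E(s)\le(\kappa'-\delta)b(s)^2$.

*Proof:* See Appendix B.

**Theorem 1.** Let Assumption 1 hold. Fix $\kappa,\varepsilon>0$ and let $T=\lceil\kappa d\ln n\rceil$. Then, w.h.p.:

(a) every individual with $\kappa_\lambda(s_i)\le\kappa-\varepsilon$ is solvable, and Algorithm 1 returns her weights and bias parameters exactly;

(b) no individual with $\kappa_\lambda(s_i)\ge\kappa+\varepsilon$ is solvable.

*Proof:* See Appendices H and I, which use the lemmas below.

### C. Auxiliary Lemmas

Throughout this subsection $T/(dL)$ converges to a positive constant. In particular, $T^{O(1)}=n^{o(1)}$.

**Lemma 3.** We have $1-\mathbb E|R_s(\zeta)|^2\ge c(1-|\zeta|^{-2})$ for $|\zeta|\ge1$. There is a function $H$ with real coefficients, analytic and zero-free on $\{1\le|\zeta|\le\infty\}$, such that the matrix $\Gamma$ defined by
$$\sum_{k,l\ge1}\Gamma_{kl}\zeta^{-k}\zeta'^{-l}=H(\zeta)H(\zeta')\,\frac{\operatorname{Cov}(sR_s(\zeta),sR_s(\zeta'))}{1-\mathbb ER_s(\zeta)R_s(\zeta')}\tag{5}$$
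satisfies $|(\Gamma-I)_{kl}|\le Ce^{-c(k+l)}$ and $\Gamma\succeq cI$. The covariance in (5) is bilinear.

*Proof:* See Appendix C.

We now transform the data. Let $\Xi$ have rows $\alpha_j^\top=d^{-1/2}\sum_{p\in N_j}(\mathbf e_p-\mathbf 1/n)^\top$, and let $M=\lambda\operatorname{diag}(\mathbf s)+\Xi$. Then $W=\sigma M+\theta\mathbf 1\mathbf 1^\top/n$. Put
$$B=\operatorname{diag}(R_{s_j})\,\Xi,\qquad K=(I-B)^{-1},\qquad V=K\,(s_jR_{s_j})_j=(\Psi I-M)^{-1}\mathbf s.$$
Let $q_j\in\mathbb R^T$ list the coefficients of $\zeta^{-1},\dots,\zeta^{-T}$ in $HV_j$, and let $Q$ have rows $q_j^\top$. Column $k$ of $Q$ is a polynomial of exact degree $k-1$ in $M$, applied to $\mathbf s$. Since $y(0)=(W-\theta-\beta)\mathbf s$ and $M\mathbf 1=\lambda\mathbf s$,
$$\mathcal Y_T\subset\operatorname{span}\{\mathbf 1\}+\operatorname{range}Q.\tag{6}$$

A power series $F$ in $1/\zeta$ acts on $\mathbb R^T$ as a lower triangular Toeplitz matrix, which we also call $F$. Its norm is at most $3\|F\|_*$, where $\|F\|_*=\sup_{|\zeta|\ge1+1/T}|F(\zeta)|$. If $\mu_s$ lists the coefficients of $sHR_s$, then $|\mu_s|\le C$ and
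$$q_j=\mu_{s_j}+R_{s_j}\xi_j,\qquad \xi_j=Q^\top\alpha_j.\tag{7}$$

To *remove* a set $J$ means to replace $R_{s_j}$ by zero for all $j\in J$. We mark the resulting quantities with a superscript $J$. The arrays $K^J,V^J,Q^J$ do not depend on $(s_j,N_j)_{j\in J}$. For $X=Kh$, let $X^J=K^Jh^J$, where $h^J$ is $h$ set to zero on $J$. Then
$$\begin{aligned}X&=X^J+K^J_{\cdot J}X_J,& K^J_{\cdot J}&=K_{\cdot J}K_{JJ}^{-1},\\ X_J&=K_{JJ}(h_J+B_{J\cdot}X^J),\quad& K_{JJ}^{-1}&=I-B_{J\cdot}K^J_{\cdot J}.\end{aligned}\tag{8}$$
In each identity of the first line, both sides agree on $J$ and solve the same equations outside $J$. The second line follows from the equations on $J$. These identities also apply after other individuals have been removed.

We will repeatedly condition on the individuals outside a set $J$ with $|J|\le\sqrt n$. The sets $N_j$, $j\in J$, then consist of i.i.d. uniform draws conditioned on an event of probability $1-o(1)$. For upper bounds on probabilities, we may therefore treat the draws as i.i.d.

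**Lemma 4.** W.o.p., $K$ exists for all $|\zeta|\ge1+1/(2T)$ and satisfies, for all $j,l$,
$$|V_j|,\ |K_{j\cdot}|\le2L^2\sqrt T,\quad |(K-I-B)_{jl}|\le2L^3/d,\quad \|K\|\le n^{1/2-c},\quad|\operatorname{av}V|\le C.$$
Moreover, $\max_j|q_j|\le CL^2\sqrt T$ and $|\operatorname{av}q|\le C$. The empirical covariance of the $q_j$ is within $n^{-c}$ of the leading $T\times T$ block of $\Gamma$. Finally, $\operatorname{av}\langle q-\operatorname{av}q,f\rangle^4\le C|f|^4$ for all $f\in\mathbb R^T$.

*Proof:* See Appendix D.

For an individual $i$, let $O_i=\{l:i\in N_l\}$ and $S_i=N_i\cup O_i$. Hats denote quantities with $i$ removed.

**Lemma 5.** Fix $k_0$. W.h.p. the following hold uniformly over all $i$ and all $J=S_i\cup D$ with $i\notin D$ and $|D|\le k_0$.

(a) The measures $d^{-1}\sum_{j\in N_i}\delta_{s_j}$ and $d^{-1}\sum_{j\in O_i}\delta_{s_j}$ converge weakly to $\rho$. We have $|N_i\cap O_i|\le1$, and $|N_l\cap S_i|\le2$ for $l\ne i$. Also,
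$$\sum_{j\ne l\in J}\|\hat K_{jl}\|_*\le Cd^{-1/2}.\tag{9}$$

(b) Let $P_s,P'_s$ be deterministic linear maps from $\mathbb R^T$ to a Hilbert space, bounded together with their first two $s$-derivatives. Then, in operator norm,
$$\frac1T\big[\langle P_{s_j}\hat\xi_j,P'_{s_l}\hat\xi_l\rangle\big]_{j,l\in J}=\operatorname{diag}\Big(\frac1T\operatorname{tr}P_{s_j}^\top P'_{s_j}\Big)+o(1).\tag{10}$$
This holds simultaneously for any $n^{O(1)}$ prescribed pairs of families.

(c) For $l\ne i$,
$$q_i=d^{-1/2}\sum_{j\in N_i}R_{s_i}R_{s_j}\hat\xi_j+o(\sqrt T),\qquad q_l=\hat q_l+\frac{1_{l\in O_i}}{\sqrt d}R_{s_l}q_i+O\Big(\frac{L^3\sqrt T}d\Big).$$
In addition, $\sum_{j\in N_i}|q_j-\hat q_j|\le C\sqrt{T/d}$.

*Proof:* See Appendix E.

The matrix with rows $\mu_{s_j}$, $j\in J$, has norm $O(\sqrt d)=o(\sqrt T)$. Hence $\hat q_j$ may replace $R_{s_j}\hat\xi_j$ in (10).

The next lemma is an approximate converse of (6).

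**Lemma 6.** Fix $\varepsilon>0$ and let $T'=\lceil(1+\varepsilon)T\rceil$. W.o.p., the vectors $\mathbf 1$ and $\mathbf s$ and all columns of $Q$ lie within $n^{-10}$ of $\mathcal Y_{T'}$.

*Proof:* See Appendix F.

**Lemma 7.** Fix $\varepsilon\in(0,1)$. W.h.p. the following holds for all affine $b$ and all $f\in\mathbb R^T$ with $\max|b|+|f|\le1$. If $b(s_l)\ge\langle q_l,f\rangle$ for every $l$, then for every $s\in[0,1]$,
$$b(s)\ge\langle\mu_s,f\rangle+\sqrt{(2-\varepsilon)L}\;|\Gamma^{1/2}R_s^\top f|-1/T.\tag{11}$$

*Proof:* See Appendix G.

## IV. Inference Problem II

**Theorem 2.** For all $\rho$ and $\lambda$ as in Assumption 1, we have $\kappa_\lambda(a)\ge2$ for every $a$, with equality when $\lambda=0$. If $\rho$ is uniform, then $\kappa_\lambda(a)\to\pi$ as $\lambda\to\infty$, uniformly in $a\in[0,1]$.

*Proof:* See Appendix J.

Theorems 1 and 2, with the continuity of $\kappa_\lambda$, give the following.

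**Corollary 1.** Let Assumption 1 hold, and let $T=\lceil\kappa d\ln n\rceil$ with $\kappa>0$ fixed. The following hold w.h.p.

1. If $\kappa>\max_a\kappa_\lambda(a)$, Algorithm 1 returns the entire network and all bias parameters. If $\kappa<\max_a\kappa_\lambda(a)$, some individual is not solvable.
2. Without confirmation bias, everyone is solvable if $\kappa>2$, and no one is if $\kappa<2$.
3. Let $\rho$ be uniform, and let $\lambda$ be fixed and large enough in terms of $\kappa$. Then everyone is solvable if $\kappa>\pi$, and no one is if $\kappa<\pi$.

**Remark 2.** The factor $\pi/2$ has an informal explanation. For large $\lambda$, an individual with innate opinion $s$ responds mainly at the frequencies $t$ with $\cos^2(t/2)\approx s$. The $T$ available frequencies are therefore distributed over opinions with the arcsine density $1/(\pi\sqrt{s(1-s)})$. Its minimum is $2/\pi$, at $s=1/2$, so moderate neighbors are the hardest to identify.

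## V. Conclusion

For the random sparse networks of Assumption 1, nonnegativity of the weights reduces the trajectory needed for exact inference from more than $n$ snapshots to a constant multiple of $d\ln n$. The constant is (4). It equals $2$ without confirmation bias and tends to $\pi$ for uniform innate opinions, with $n\to\infty$ taken before $\lambda\to\infty$.

The results are asymptotic, and the exponent $50$ has not been optimized. The informative part of the trajectory decays geometrically, so high precision is needed, and we claim no robustness to noise. The lower bound concerns an observer who uses only the model's constraints. One who also knows $d$ may need fewer snapshots. Unequal weights, bounded degree and bias slopes of order one are not covered.

## Appendix A: Proof of Lemma 1

Let $h$ be a candidate's $i$th row of $W$ minus the true row. Subtract consecutive instances of (1). The candidate fits the data exactly when $h\perp\mathcal Y_T$ and (1) holds at $k=0$. Since $s_i>0$, the latter condition fixes $\tilde\beta_i$ as a continuous function of $h$.

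(a) Choose $v\in\{v^+,v^-\}$ with $h_iv_i\ge0$. Every term of $h^\top v=0$ is nonnegative, so $h$ vanishes outside $N_i$. Surjectivity then gives $h=0$.

(b) Let $F=N_i\cup\{i\}$ if $\lambda>0$, and $F=N_i$ otherwise. Suppose that a nonzero $h\perp\mathcal Y_T$ is nonnegative outside $F$. Then a small multiple of it gives a second admissible candidate. So there is no such $h$. Motzkin's theorem of the alternative gives $v\in\mathcal Y_T$ that is zero on $F$ and positive elsewhere. ∎

## Appendix B: Proof of Lemma 2

Let
$$G(\zeta)=c_1(\zeta-\zeta^{-1})\,g(\Psi(\zeta)),$$
which is analytic on $\{1\le|\zeta|\le\infty\}$. At $\zeta=e^{\mathrm it}$ we have $\operatorname{Im}g=-\operatorname{Im}\Psi$. Thus $\operatorname{Re}G=2c_1\sin t\,\operatorname{Im}\Psi\ge0$, and
$$\oint|R_s|^2G=\oint|R_s|^2\operatorname{Re}G=\operatorname{Re}\oint c_1(\zeta-\zeta^{-1})R_s=1.\tag{12}$$
The last step evaluates the integrand at $\infty$.

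Take $b=1$, $u_s=R_s\bar G$ and $u'=0$. Then $U=\bar G$, and (12) is (3a). The left sides of (3b) and (3c) are zero, because $R_aG$ and $R_sR_aG$ vanish at $\infty$. Hence
$$\kappa_\lambda(a)\le2\max_s\oint|R_s|^2|G|^2<\infty.\tag{13}$$

Violations of the constraints can be repaired, in the following order, at a cost proportional to their $L^2$ size.

1. For (3a), add a multiple of $R_s$ to each $u_s$.
2. For (3b), add a multiple of $u^0$, where $u^0_s$ is the component of $R_sR_a$ orthogonal to $R_s$. This preserves (3a) and changes $\langle R_a,U\rangle$ at rate $\mathbb E\|u_s^0\|_2^2\ge c$.
3. For (3c), subtract a multiple of $R_s$ from each $u'_s$.

Normalize a nearly optimal triple by $\max b=1$. By (13) and (3a), $u$ and $u'$ are bounded in $L^2$, and $b\ge c$. Repairing the triple after moving $a$ shows that $\kappa_\lambda$ is Lipschitz.

For the last assertion, approximate $u,u'$ by smooth functions. Repair them with target $\pm2\delta$ in (3b) and margin $2\delta$ in (3c), using a smooth majorant of the violation in step 3. The objective changes arbitrarily little, and the stated inequalities persist for $a'$ near $a$. ∎

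## Appendix C: Proof of Lemma 3

Let $z=\Psi(\zeta)$ and $z'=\Psi(\zeta')$. By (2),
$$1-\mathbb ER_s(\zeta)R_s(\zeta')=\frac{\varphi(z)-\varphi(z')}{z-z'}=\frac{c_1(\zeta-\zeta')}{z-z'}\Big(1-\frac1{\zeta\zeta'}\Big).$$
By univalence, the first factor on the right is analytic and zero-free for $1\le|\zeta|,|\zeta'|\le\infty$. It is positive when $\zeta'=\bar\zeta$. This proves the first claim.

Let $\Phi(\zeta,\zeta')$ be the covariance in (5) divided by that factor. Since $sR_s(\zeta)$ is not constant in $s$, we have $\Phi(\zeta,\bar\zeta)>0$ for finite $\zeta$. Spectral factorization gives $H$ with $|H|^2\Phi(\zeta,\bar\zeta)=1$ on the circle.

The coefficients $a_{kl}$ of $H(\zeta)H(\zeta')\Phi$ decay exponentially in $k+l$. We have $\Gamma_{kl}=\sum_{r\ge0}a_{k-r,l-r}$, and the same sum over all integers $r$ equals $I_{kl}$. This gives the bound on $\Gamma-I$.

Expanding (5) as a geometric series shows that $\Gamma\succeq0$ and, on $\ell^2$,
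$$\Gamma=\operatorname{Cov}(\mu_s)+\mathbb E\,R_s\Gamma R_s^\top.$$
Since $\Gamma-I$ is compact, it remains to show that $\ker\Gamma=0$. The kernel is finite-dimensional and invariant under each $R_s^\top$. If it is nonzero, its complexification contains an eigenvector $f$ of $R_0^\top$, with some eigenvalue $\omega$.

As a functional on series $F=\sum_{k\ge1}F_k\zeta^{-k}$, the vector $f$ annihilates all multiples of $R_0-\omega$. By univalence, $R_0-\omega$ has at most one zero $\zeta_0$ in the closed exterior disk, and that zero is simple. Its multiples are dense unless $1<|\zeta_0|\le\infty$. In that case $f$ is proportional to evaluation of $\zeta F$ at $\zeta_0$. By (5), such an evaluation has $f^*\Gamma f>0$. This is a contradiction. ∎

## Appendix D: Proof of Lemma 4

Fix $\zeta$ with $|\zeta|\ge1+1/(2T)$. Let $\mathcal A(a)$ be the event that $K$ exists and, for all $j,l$,
$$|V_j|,\ |K_{j\cdot}|\le aL^2\sqrt T,\qquad|(K-I-B)_{jl}|\le aL^3/d.$$
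On $\mathcal A(2)$, every entry of $K-I$ is $O(d^{-1/2})$. We show that, w.o.p., $\mathcal A(2)$ implies $\mathcal A(1)$.

*Step 1: a law of large numbers.* Let $X$ be $V$ or the array of rows of $K$. Put $\xi_*=d^{-1/2}\sum_{t\le d}(X_{p_t}-\operatorname{av}X)$, where the $p_t$ are fresh uniform indices. Let $F(s,\xi)$ be a deterministic function with values in a Hilbert space. Assume that its size and its Lipschitz constant in $\xi$ are $T^{O(1)}$. We claim that, w.o.p., $\mathcal A(2)$ implies
$$\Big|\frac1n\sum_jF(s_j,\alpha_j^\top X)-\mathbb EF(s,\xi_*)\Big|\le n^{-1/21}.\tag{14}$$
The expectation is over $s$ and the $p_t$ only.

Let $J$ be an independent uniform set of size $r=\lceil n^{1/10}\rceil$. For any network in $\mathcal A(2)$, the inequalities of Markov and Chebyshev show that, with probability at least $1/2$:

(i) $\|K_{JJ}-I\|\le1/2$ and $\|K_{\cdot J}\|_F^2\le rT^{O(1)}$;

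(ii) the average of $F(s_j,\alpha_j^\top X)$ over $J$ is within $r^{-1/2}T^{O(1)}$ of its average over all $j$.

By (8), (i) implies $\|K^J_{\cdot J}\|_F^2\le rT^{O(1)}$. This last event depends only on the individuals outside $J$. Condition on them, and assume that it holds. Then $\mathbb E|\alpha_j^\top K^J_{\cdot J}|^2\le n^{-9/10+o(1)}$. By independence and Bernstein's inequality, w.o.p.:

(iii) the average of $F(s_j,\alpha_j^\top X^J)$ over $J$ is within $r^{-1/2}T^{O(1)}$ of $\mathbb EF(s,\xi^J_*)$, where $\xi_*^J$ is built from $X^J$;

(iv) $|\alpha_j^\top K^J_{\cdot J}|\le n^{-1/4}$ for all but $CL\sqrt r$ members of $J$.

For the members that satisfy the bound in (iv), (8) gives $|\alpha_j^\top(X-X^J)|\le n^{-1/5+o(1)}$. It also gives
$$\mathbb E|\xi_*-\xi_*^J|^2\le\operatorname{rms}(X-X^J)^2\le n^{-4/5+o(1)}.$$
Thus $\mathcal A(2)$ and (i)–(iv) imply (14). The probability that $\mathcal A(2)$ holds and (14) fails is therefore at most twice the conditional failure probability of (iii) and (iv). This proves the claim.

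The same proof handles four values of $\zeta$ jointly. It also covers polynomials in $\xi,\bar\xi$ of degree at most four. Indeed, on $\mathcal A(2)$ all arguments in (14) have size $T^{O(1)}$, so these polynomials may be cut off.

*Step 2: averaged bounds.* Let $m=\mathbb E|R_s|^2$, which is at most $1-c/T$ by Lemma 3. We have $V_j=R_{s_j}(s_j+\alpha_j^\top V)$ and $K_{j\cdot}-\mathbf e_j^\top=R_{s_j}\alpha_j^\top K$. Hence (14) gives $|\operatorname{av}V|\le C$ and, for both choices of $X$,
$$(\operatorname{rms}X)^2\le3+m(\operatorname{rms}X)^2.$$
So $\operatorname{rms}X\le C\sqrt T$.

Next take $X=K$ and $F=|R_s|^2\xi^*\xi$, with the Frobenius norm. Then (14) gives $\|K-I\|^2\le m\|K\|^2+n^{20/21}$. Hence $\|K\|\le n^{1/2-c}$, and each column of $K$ has root mean square at most $n^{-c}$.

*Step 3: entrywise bounds.* Remove one individual $j$. Bernstein's inequality, applied to $K^{\{j\}}_{\cdot j}-\mathbf e_j$, gives $|\alpha_j^\top K^{\{j\}}_{\cdot j}|\le CL^2/d$.

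Let $X$ be $V$, the array of rows of $K$, or a column of $K-I=KB$. In each case $X^{\{j\}}$ is independent of $N_j$. Bernstein's inequality and (8) give, w.o.p.,
$$|\alpha_j^\top X|\le CL\operatorname{rms}X+CL^2d^{-1/2}\max_l|X_l|.$$
The first two cases give $|V_j|,|K_{j\cdot}|\le CL\sqrt T$. Since $K-I-B=B(K-I)$, the third gives $|(K-I-B)_{jl}|\le CL^2/d$. Thus $\mathcal A(1)$ holds.

*Step 4: continuity.* For $|\zeta|\ge n$ the bounds follow from the Neumann series. Take an $n^{-5}$-net of the remaining region. If $\mathcal A(1)$ holds at a point, then $\|K\|\le n$ there, and the resolvent identity gives $\mathcal A(2)$ within distance $Cn^{-5}$. By a union bound and induction along the net, the bounds hold everywhere.

*Step 5: coefficients.* Parseval's identity on $|\zeta|=1+1/T$ bounds $|q_j|$ and $|\operatorname{av}q|$. By (14), the empirical covariance $\Sigma$ of $V(\zeta)$ and $V(\zeta')$ satisfies
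$$\Sigma=\operatorname{Cov}(sR_s(\zeta),sR_s(\zeta'))+\Sigma\,\mathbb ER_s(\zeta)R_s(\zeta')+O(n^{-c}).$$
By a net argument this holds uniformly on that circle. Solving for $\Sigma$ and applying Cauchy's formula gives the claim on the covariance.

In the same way, the moments of $q$ up to order four agree with those of $\mu_s+R_s\xi_*$ to within $O(n^{-c})$, where $\xi_*$ is now built from $q$. Let $m_4$ be the largest centered fourth moment of $\langle q,f\rangle$ over unit vectors $f$. Expanding the fourth moment of an i.i.d. sum gives $m_4\le C+Cm_4/d$. Hence $m_4\le C$. ∎

## Appendix E: Proof of Lemma 5

*(a)* Convergence of the empirical measures follows from Bernstein's inequality.

Regard the network as an undirected multigraph. The expected number of connected subgraphs with at most $30$ vertices and more edges than vertices is $d^{O(1)}/n$. So w.h.p. there are none. This has three consequences, with distances measured after deleting $i$:

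- $|N_i\cap O_i|\le1$;
- at most one pair of members of $S_i$ are within distance $6$ of each other;
- each vertex is within distance $6$ of at most two members of $S_i$.

For $j,l\neq i$ we have $\hat K_{jl}=K_{jl}-K_{ji}K_{il}/K_{ii}$. So $\hat K$ inherits the bounds of Lemma 4 up to constants.

We claim that $|\hat K_{jl}|\le b_k:=(L^3/\sqrt d)^k$ whenever $j$ and $l$ are at distance at least $k$, for $1\le k\le7$. The case $k=1$ is known. Suppose that the distance is at least $k+1$. By (8),
$$\hat K_{jl}=\hat K_{jj}R_{s_j}\,\alpha_j^\top K^{\{i,j\}}_{\cdot l}.$$
By induction, the entries of this column indexed by $N_j$ have modulus at most $2b_k$. Set all larger entries of the column to zero. This does not involve $N_j$, and it changes the product with $\alpha_j$ only through the mean, by $O(\sqrt d\,n^{-c})$. Bernstein's inequality now bounds $|\hat K_{jl}|$ by $CL^2b_k/\sqrt d$, w.o.p. A net in $\zeta$ completes the induction.

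Since $b_7\le d^{-3}$, and only $O(1)$ pairs in $J$ are within distance $6$, (9) follows.

*(b)* Let $X$ have rows $\hat\xi_j^\top$, $j\in J$. It suffices to prove
$$\|XPX^\top-(\operatorname{tr}P)I\|=o(T)\tag{15}$$
for each deterministic $P$ with $\|P\|\le C$, w.o.p. on the event in (a). Indeed, write $P_s=P_0+\int_0^11_{s>x}\,\partial_xP_x\,dx$, and likewise for $P'_s$. Then (10) follows by integrating (15), which holds uniformly in the two integration variables by a net argument. By linearity we may also assume that $P$ is Hermitian, with $I\preceq P\preceq CI$.

Condition on individual $i$ and on $O_i$. The other neighbor sets remain independent, each conditioned to contain or to avoid $i$. Remove $J\cup\{i\}$, and let $X'$ have rows $\alpha_j^\top Q^{J\cup\{i\}}$, $j\in J$.

By (9), the off-diagonal entries of $I-\hat K_{JJ}^{-1}$ have total modulus $O(d^{-1/2})$. Its diagonal entries are $O(L^3/d)$. So (8) and Parseval's identity give
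$$\|X-X'\|_F\le CL^5\sqrt{T/d}=o(\sqrt T).$$
Next apply (9) with one more vertex in $D$, together with the bound on the columns of $K$. It follows that the rows of $Q^{J\cup\{i\}}$ have norm at most $CL^2\sqrt T$, bounded mean, and covariance $\Gamma+O(n^{-c})$.

Now condition also on the individuals outside $J$. Each row of $Y=X'P^{1/2}$ is a sum of $d$ independent centered vectors of norm at most $R=CL^2\sqrt{T/d}$. For $j\in O_i$ there are $d-1$ such vectors and a negligible shift of size $O(d^{-1/2})$.

We use the following result [18, Thm. 2.5]. Let $Z$ be a self-adjoint matrix of size $N$, equal to a deterministic matrix plus a sum of independent centered self-adjoint matrices of norm at most $R$. Let $Z'$ be Gaussian with the same mean and covariance. With probability at least $1-Ne^{-t}$, their spectra are within Hausdorff distance
$$C\big(\varsigma_*t^{1/2}+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt\big).$$
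Here $\varsigma^2=\|\mathbb E(Z-\mathbb EZ)^2\|$ and $\varsigma_*^2=\sup_{|v|=|w|=1}\mathbb E|\langle v,(Z-\mathbb EZ)w\rangle|^2$.

Apply this with $t=L^2$ to
$$Z=\begin{pmatrix}0&Y\\Y^*&\sqrt T\,I\end{pmatrix}.$$
We have $\varsigma\le C\sqrt T$ and $\varsigma_*\le C$, so the distance is $o(\sqrt T)$. The nonpositive eigenvalues of $Z$ are $(\sqrt T-\sqrt{T+4x^2})/2$, where $x$ runs over the $|J|$ singular values of $Y$. All other eigenvalues are at least $\sqrt T$.

In the Gaussian model, the Hanson–Wright inequality and a net on the sphere give $\|YY^*-\mathbb EYY^*\|\le C\sqrt{dT}=o(T)$ w.o.p. Moreover, $\operatorname{tr}P\Gamma=\operatorname{tr}P+O(1)$. So in both models every singular value equals $\sqrt{\operatorname{tr}P}+o(\sqrt T)$. This proves (15).

*(c)* By (8), $q_i=K_{ii}(\mu_{s_i}+R_{s_i}\hat Q^\top\alpha_i)$. Insert (7). The terms containing $\mu$ or the mean have total norm $O(\sqrt d)$. This gives the first formula, and (10) then gives $|q_i|\le C\sqrt T$.

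The second formula follows from $q_l-\hat q_l=(K_{li}/K_{ii})q_i$ and Lemma 4. Finally, $K_{ji}/K_{ii}=\sum_{l\ne i}\hat K_{jl}B_{li}$ for $j\ne i$. By (a), the $\|\cdot\|_*$-norms of these functions sum to $O(d^{-1/2})$ over $j\in N_i$. ∎

## Appendix F: Proof of Lemma 6

Put $h_k=\sigma^kM^k\mathbf s$ and $a_k=\operatorname{av}h_k$. Lemma 4 and Cauchy's formula on a large fixed circle give
$$|h_k|\le n(C\sigma)^k,\qquad|a_k|\le C(C\sigma)^k.$$
Let $\eta=\theta+\beta$ and $\mathbf 1'=\mathbf 1-(\gamma/\beta)\mathbf s$. We compute modulo $\mathcal Y_{T'}$. For $k<T'$ we have $W^k\mathbf s\equiv\eta^k\mathbf s$. Since $W\mathbf 1=\theta\mathbf 1+\gamma\mathbf s$, we also have $W^k\mathbf 1\equiv\theta^k\mathbf 1'+(\gamma/\beta)\eta^k\mathbf s$.

The recursion $h_{k+1}=Wh_k-\theta a_k\mathbf 1$ now gives
$$h_k\equiv\eta^k\Big(1-\frac{\theta\gamma}\beta\sum_{r<k}a_r\eta^{-r-1}\Big)\mathbf s-\theta^k\Big(\sum_{r<k}a_r\theta^{-r}\Big)\mathbf 1'.\tag{16}$$
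Extending both sums to infinity costs $O(n(C\sigma)^k)$. The two brackets then equal $1+o(1)$ and $\mathbb Es+o(1)$.

Since $\eta\ne\theta$, the relations at $k=T'-2$ and $k=T'-1$ can be solved for $\mathbf s$ and $\mathbf 1'$. Both vectors therefore lie within $n(C\sigma)^{T'}$ of $\mathcal Y_{T'}$. By (16) the same holds for every $h_k$ with $k<T$, after enlarging $C$.

Each column of $Q$ is a combination of these $h_k$ with coefficients at most $(C/\sigma)^T$. Its distance from $\mathcal Y_{T'}$ is thus at most $n(C\sigma^\varepsilon)^T$. This is below $n^{-10}$, because $\sigma\to0$ and $T/L\to\infty$. ∎

## Appendix G: Proof of Lemma 7

Take a $1/n$-net of the pairs $(b,f)$, with at most $n^{2T}$ points. Fix a net point for which, at some $s$,
$$b(s)\le\langle\mu_s,f\rangle+\sqrt{(2-\varepsilon)L}\,|\Gamma^{1/2}R_s^\top f|-1/(2T).\tag{17}$$
Put $v_l=b(s_l)-\langle q_l,f\rangle$. Let $\mathcal G$ be the event that the conclusions of Lemma 4 hold and $v_l\ge-n^{-1/2}$ for all $l$. It suffices to prove $\mathbb P(\mathcal G)\le n^{-3T}$. We do this by resampling $k=\lceil40T/\varepsilon\rceil$ individuals and counting in two ways.

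*Removal.* Let $Z$ be a large fixed power of $T$. For a $k$-set $J$, let $\mathcal C_J$ be the event that
$$\sum_l\sum_{j\in J}\|K^J_{lj}\|_*^2\le Z,\qquad\max_l|q_l^J|\le Z,\qquad\sum_{l\notin J}\min(v_l^J,0)^2\le Z,$$
and that $q^J$ satisfies the covariance and fourth-moment statements of Lemma 4 with weaker constants. This event depends only on the individuals outside $J$.

The quantity $\|K_{jl}\|_*^2$ is at most $CT$ times the mean of $|K_{jl}|^2$ on $|\zeta|=1+1/(2T)$. So on $\mathcal G$ we have $\sum_l\|K_{jl}\|_*^2\le T^{O(1)}$ for each $j$.

By Markov's inequality, at least half of all sets $J$ then satisfy both $\sum_l\sum_{j\in J}\|K_{lj}\|_*^2\le T^{O(1)}$ and $\|K_{JJ}-I\|\le1/2$ on $|\zeta|\ge1+1/T$. For these sets, (8) gives $\sum_l|q_l-q_l^J|^2\le T^{O(1)}$, and $\mathcal C_J$ holds. Hence
$$\sum_J\mathbb P(\mathcal C_J)\ge\tfrac12\tbinom nk\mathbb P(\mathcal G).\tag{18}$$

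*A tail bound.* Let the $X_t$ be i.i.d. and centered, with variance $1+o(1)$ and bounded fourth moment. Then
$$\mathbb P\Big(d^{-1/2}\sum_{t\le d}X_t\ge\sqrt{(2-\varepsilon)L}\Big)\ge n^{-1+\varepsilon/4}.\tag{19}$$
To see this, split the sum into $\lfloor L/A\rfloor$ nearly equal blocks, with $A$ large and fixed. It suffices that each normalized block sum exceeds $\sqrt{(2-\varepsilon)A}+o(1)$. By the central limit theorem, each does so with probability at least $e^{-(1-\varepsilon/3)A}$.

*Resampling.* Condition on the individuals outside $J$, and assume $\mathcal C_J$. Call an index $p$ *exposed* if $\max_{j\in J}\|K^J_{pj}\|_*>Z^{-10}$. At most $Z^{21}$ indices are exposed. Say that $j\in J$ *succeeds* if $|s_j-s|\le T^{-2}$, no member of $N_j$ is exposed, and
$$\langle(Q^J)^\top\alpha_j,R_{s_j}^\top f\rangle\ge\sqrt{(2-\varepsilon)L}\,|\Gamma^{1/2}R_{s_j}^\top f|.$$
Since $\Gamma\succeq cI$, (19) applies to this inequality, unless both sides are zero. Exposed or repeated draws have probability $n^{-1+o(1)}$. So the members of $J$ succeed independently, each with probability at least $n^{-1+\varepsilon/5}$.

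Suppose that they all succeed. The entries of $B_{J\cdot}K^J_{\cdot J}$ are then $O(\sqrt d\,Z^{-10})$. By (8) and (17), $v_j\le-1/(4T)$ for all $j\in J$, and $\sum_l|q_l-q_l^J|^2\le T^{O(1)}$. So the set $\{l:v_l\le-1/(4T)\}$ contains $J$ and has at most $Z'=T^{O(1)}$ elements.

A given network has this last property for at most $\binom{Z'}k$ sets $J$. Therefore
$$n^{-(1-\varepsilon/5)k}\sum_J\mathbb P(\mathcal C_J)\le\tbinom{Z'}k.$$
Together with (18), this gives $\mathbb P(\mathcal G)\le2(Z'n^{-\varepsilon/5})^k\le n^{-3T}$. ∎

## Appendix H: Proof of Theorem 1(a)

Choose a positive $\kappa'\in(\kappa-\varepsilon,\kappa)$. In this appendix $T=\lceil\kappa'dL\rceil$, and $\mathcal Y$ denotes the span of all observed increments used in Lemma 1. Lemma 6 applies to $\mathcal Y$.

By compactness, finitely many triples from Lemma 2 serve all individuals with $\kappa_\lambda(s_i)\le\kappa-\varepsilon$. Fix such an individual $i$, a sign, and the corresponding triple. Write $S=S_i$, and let $A$ have rows $\hat q_j^\top$, $j\in S$. We work on the events of Lemmas 4–6. All estimates are uniform in $i$.

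*Step 1: a first certificate.* For $j\in N_i$, let $P_j$ be the $T\times T$ Toeplitz matrix of $u_{s_j}$, and let $t_j=b(s_j)$. For $j\in O_i\setminus N_i$, let $P_j$ be that of $u'_{s_j}$, and let $t_j=\langle R_{s_j},u'_{s_j}\rangle$. Define
$$f_0=\frac1T\sum_{j\in S}P_j\hat\xi_j,\qquad y=(AA^\top)^{-1}(t-Af_0),\qquad f=f_0+A^\top y.$$
Then $Af=t$.

The normalized trace of a product of Toeplitz matrices with smooth symbols converges to the mean of the product of the symbols. Lemma 5 therefore gives $cTI\preceq AA^\top\preceq CTI$ and $|t-Af_0|=o(\sqrt d)$. Hence $|y|=o(\sqrt d/T)$ and $|f|\le C\sqrt{d/T}$. The same lemma gives, uniformly in $s$ and in $l\ne i$,
$$|\Gamma^{1/2}R_s^\top f|^2=\frac dT\big(\mathcal E(s)+o(1)\big),\qquad\langle R_s\hat q_l,f\rangle=o(\sqrt d),\tag{20}$$
$$\begin{aligned}\langle q_i,f\rangle&=\sqrt d\,\big(\langle R_{s_i},U\rangle+o(1)\big),\\ \langle q_l,f\rangle&=\langle\hat q_l,f\rangle+1_{l\in O_i}\langle R_{s_l}R_{s_i},U\rangle+o(1).\end{aligned}\tag{21}$$

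*Step 2: stability under removal.* Let $D$ be a set of bounded size, disjoint from $S\cup\{i\}$. Repeat Step 1 with $D\cup\{i\}$ removed, and mark the results with a superscript $D$. For $l\in D$, put
$$\tilde q_l=\mu_{s_l}+R_{s_l}(\hat Q^D)^\top\alpha_l.$$
We claim that
$$|f-f^D|\le CT^{-1/2},\qquad\langle\hat q_l,f\rangle=\langle\tilde q_l,f^D\rangle+o(1).\tag{22}$$

By (10), $|\hat q_l|\le C\sqrt T$. By (8) and (9), the changes in $\hat q_j$ and $\hat\xi_j$ have norms that sum to at most $C\sqrt{T/d}$ over $j\in S$. With $\Delta=A-A^D$, it follows that
$$\|\Delta\|\le C\sqrt{T/d},\qquad|f_0-f_0^D|\le C(dT)^{-1/2},\qquad|y^D|=o(\sqrt d/T).$$
Write $f-f^D=h+A^\top(y-y^D)$, where $h=f_0-f_0^D+\Delta^\top y^D$. Then $|h|=o(T^{-1/2})$. The vector $A(f-f^D)=-\Delta f^D$ is bounded, so $|y-y^D|\le C/T$. This proves the first part of (22). Since $|A\hat q_l|=o(T)$ by (10), it also shows that $\langle\hat q_l,f-f^D\rangle=o(1)$.

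Finally, (8) and Lemma 4 give
$$\hat q_l-\tilde q_l=d^{-1/2}\sum_{p\in D\cap N_l}R_{s_l}\hat q_p+O(L^3\sqrt T/d).$$
By (20), the inner product of this vector with $f$ is $o(1)$. The same is then true with $f^D$. This completes (22).

*Step 3: few exceptions.* Condition on individual $i$, on $O_i$, on the individuals outside $D$, and on the innate opinions in $D$. Then $f^D$ is fixed. The variables $\langle\tilde q_l,f^D\rangle$, $l\in D$, are independent, and they equal
$$o(1)+d^{-1/2}\sum_{p\in N_l}Z_p(s_l),\qquad Z_p(s)=\langle\hat q_p^D-\operatorname{av}\hat q^D,R_s^\top f^D\rangle.$$

We first need a preliminary bound. Take $D=\{p\}$ and consider $\langle R_s\tilde q_p,f^D\rangle$. It is a sum of the same kind, with variance $O(1)$ and summands $O(L^2)$. Bernstein's inequality, a net in $s$ and the first part of (22) give, w.o.p.,
$$|\langle R_s\hat q_p,f\rangle|\le CL^4\quad\text{for all }s\text{ and all }p\notin S\cup\{i\}.$$

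Return to a general $D$. For $p\notin D$ we have $|\hat q_p-\hat q_p^D|\le C\sqrt{T/d}$. Hence $|Z_p(s)|\le L^5$ for all $p\notin S$. By (20) and Lemma 2,
$$\operatorname{av}Z(s)^2\le\big(1-\delta/\kappa'+o(1)\big)\frac{b(s)^2}{2L}.$$
Neither of these two bounds involves the individuals in $D$.

At most two members of $N_l$ lie in $S$, and by (20) each contributes $o(1)$. We drop these terms, which changes the mean by $n^{-1+o(1)}$. The remaining summands are $O(L^5/\sqrt d)=o(1/L)$. Bernstein's inequality therefore gives constants $\delta_1,\delta_2>0$ such that the remaining sum exceeds $b(s_l)-2\delta_1$ with probability at most $n^{-1-\delta_2}$. Its modulus exceeds a large constant with probability at most $n^{-3}$.

Call $l\notin S\cup\{i\}$ *exceptional* if $\langle\hat q_l,f\rangle>b(s_l)-\delta_1$. Fix an integer $k>2/\delta_2$. A union bound over $i$ and over all $k$-sets $D$ shows that, w.h.p., every $i$ has fewer than $k$ exceptional individuals. A union bound over pairs shows that, w.h.p., all the values $\langle\hat q_l,f\rangle$ are bounded.

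*Step 4: exact correction.* Let $J$ consist of $N_i$ and the exceptional individuals. Prescribe the value $b(s_j)$ on $N_i$ and the value $0$ on the rest of $J$. By Lemma 5(c) and Step 3, the vector $(\langle q_j,f\rangle)_{j\in J}$ is within Euclidean distance $C$ of these values.

Let $Q_J$ consist of the rows of $Q$ indexed by $J$. By Lemma 5(b) and (c), $Q_JQ_J^\top\succeq cTI$, and $|Q_Jq_l|=o(T)$ for $l\notin J\cup\{i\}$. Add to $f$ the least-norm correction that attains the prescribed values, and call the result $f'$. The correction changes $\langle q_l,f\rangle$ by $o(1)$ for $l\notin J\cup\{i\}$, and by $O(1)$ for $l=i$.

Set $v_l=b(s_l)-\langle q_l,f'\rangle$. Then $v$ vanishes on $N_i$. By Step 3, (21) and the margin in (3c), $v\ge c$ outside $N_i\cup\{i\}$. By (21), $\mp v_i\ge\delta\sqrt d/2$.

Finally, replace $\mathbf 1$, $\mathbf s$ and the columns of $Q$ by their projections onto $\mathcal Y$. By Lemma 6, $v$ moves by $O(n^{-9})$. The projected rows indexed by $N_i$ still have least singular value at least $c\sqrt T$. So restriction to $N_i$ is onto, and a further correction of size $O(n^{-8})$ within $\mathcal Y$ restores the zeros. The two choices of sign give the two vectors required by Lemma 1(a). ∎

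## Appendix I: Proof of Theorem 1(b)

Choose $\varepsilon'\in(0,1)$ with $2\kappa/(2-\varepsilon')<\kappa+\varepsilon$. Work on the events of Lemmas 4, 5 and 7, the last with $\varepsilon'$. Include (15) for all $T\times T$ shift matrices and matrix units. These events hold together w.h.p.

Suppose that, for infinitely many $n$, some network in these events has a solvable individual $i$ with $\kappa_\lambda(s_i)\ge\kappa+\varepsilon$. We pass to subsequences freely. Thus $s_i\to a$, and $\kappa_\lambda(a)\ge\kappa+\varepsilon$ by Lemma 2.

*Normalization.* Take $v$ from Lemma 1(b). The first column of $Q$ is a multiple of $\mathbf s$. By (6), we can therefore write
$$v_l=b_n(s_l)-\langle q_l,f\rangle,$$
where $b_n$ is affine, $f_1=0$, and $\max|b_n|+|f|=1$.

The function $\zeta R_s$ and its reciprocal are bounded and analytic outside the unit disk. Since $f_1=0$, this gives $|R_s^\top f|\ge c|f|$. Then (11) gives $|f|\le CL^{-1/2}$. So $b_n\to b$, where $b\ge0$ and $\max b=1$. The vectors $F_n=\sqrt{T/d}\,f$ are bounded, and
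$$\limsup|\Gamma^{1/2}R_s^\top F_n|^2\le\frac{\kappa\,b(s)^2}{2-\varepsilon'}.$$

Let $F$ be a weak limit of $F_n$, and put $F_n^\circ=F_n-F$. The operator $\Gamma-I$ is compact. So is the Hankel operator by which $R_s^\top$ differs from multiplication by $\bar R_s$. Therefore
$$|\Gamma^{1/2}R_s^\top F_n|^2=|\Gamma^{1/2}R_s^\top F|^2+\|\bar R_sF_n^\circ\|_2^2+o(1),$$
and hence
$$\limsup\|\bar R_sF_n^\circ\|_2^2\le\frac{\kappa\,b(s)^2}{2-\varepsilon'}.\tag{23}$$

*The limiting triple.* For a smooth pair $h=(h^1,h^2)\in L^2(\rho;\mathcal H)^2$, define
$$X_n[h]=(dT)^{-1/2}\Big(\sum_{j\in N_i}h^1_{s_j}\hat\xi_j+\sum_{l\in O_i\setminus N_i}h^2_{s_l}\hat\xi_l\Big)\in\mathcal H.$$
The products here are products of functions on the circle. By Lemma 5, $\|X_n[h]\|_2\to\|h\|$, where $\|h\|$ is the norm in $L^2(\rho;\mathcal H)^2$. The same lemma, applied to maps of rank one, shows that $X_n[h]\to0$ weakly.

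By a diagonal argument and the Riesz representation theorem, there is a pair $(u,u')$ such that, for every smooth $h$,
$$\lim\langle F_n,X_n[h]\rangle=\lim\langle F_n^\circ,X_n[h]\rangle=\mathbb E\langle u_s,h^1_s\rangle+\mathbb E\langle u'_s,h^2_s\rangle.\tag{24}$$
For fixed $s$,
$$\langle F_n^\circ,X_n[|R_s|^2h]\rangle=\langle\bar R_sF_n^\circ,X_n[\bar R_sh]\rangle.$$
Apply the Cauchy–Schwarz inequality and (23). Let $n\to\infty$, and then let $h\to(u,u')$. This gives
$$\mathcal E(s)\le\frac{\kappa\,b(s)^2}{2-\varepsilon'}\quad\text{for all }s.\tag{25}$$

*Feasibility.* Let $\psi$ be a smooth function on $[0,1]$. We pass to the limit in three relations, using (7), Lemma 5(c) and (24).

- The equation $d^{-1}\sum_{j\in N_i}\psi(s_j)v_j=0$ becomes $\mathbb E[\psi(s)(b(s)-\langle R_s,u_s\rangle)]=0$. This is (3a).
- If $\lambda>0$, the equation $v_i/\sqrt d=0$ becomes $\mathbb E\langle R_aR_s,u_s\rangle=0$. This is (3b).
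- We have $d^{-1/2}\langle R_sq_i,f\rangle\to\langle R_sR_a,U\rangle$, uniformly in $s$ by equicontinuity. So for $\psi\ge0$, the inequality $d^{-1}\sum_{l\in O_i\setminus N_i}\psi(s_l)v_l\ge0$ gives (3c).

By (3a), $u\ne0$. Thus $\mathcal E>0$, and (25) forces $b>0$ on $[0,1]$.

If $\lambda>0$, the triple is feasible at $a$. By (25), $\kappa_\lambda(a)\le2\kappa/(2-\varepsilon')<\kappa+\varepsilon$, a contradiction. If $\lambda=0$, Appendix J shows that (3a) alone forces the objective to be at least $2=\kappa_0(a)$. This gives the same contradiction. ∎

## Appendix J: Proof of Theorem 2

*A general lower bound.* Let a triple satisfy (3a), with objective value $\kappa$. For a nonzero finite measure $\nu$ on $[0,1]$, put
$$k_\nu=\int|R_s|^2\,d\nu(s),\qquad\tau(s)=\oint|R_s|^2/k_\nu.$$
The Cauchy–Schwarz inequality in (3a) gives $b(s)^2\le\tau(s)\oint k_\nu|u_s|^2$. Hence
$$\mathbb E\frac{b(s)^2}{\tau(s)}\le\int\mathcal E\,d\nu\le\frac\kappa2\int b^2\,d\nu.\tag{26}$$
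Take $d\nu=b^{-2}\rho\,ds$. Then $\mathbb E[\tau/b^2]=1$, so Jensen's inequality and (26) give $\kappa\ge2$.

*No bias.* If $\lambda=0$, then $R_s=\zeta^{-1}$. The triple $b=1$, $u_s=\zeta^{-1}$, $u'=0$ is feasible and has value $2$.

*The curve for large $\lambda$.* From now on $\rho$ is uniform. On the curve $\{m=1\}$ we have $|g|\le1$ and $c/\lambda\le\operatorname{dist}(z,[0,\lambda])\le1$. So (2) gives $c_1=\lambda/4+O(1)$ and
$$x:=\Psi(e^{\mathrm it})/\lambda=\cos^2(t/2)+O(1/\lambda).\tag{27}$$
Also, $g=\lambda^{-1}\log\big(x/(x-1)\big)$.

*The lower limit.* Let $I=[\frac12-\delta,\frac12+\delta]$ and $d\nu=(1_I/|I|+\delta)\,ds$. Normalize $b(\frac12)=1$. Since $b$ is positive and affine, $b\le2$ everywhere and $b=1+O(\delta)$ on $I$. The right side of (26) is therefore $\frac\kappa2(1+O(\delta))$.

The function $k_\nu^{-1}\int_I|R_s|^2ds$ is at most $|I|$. By (27), it tends to zero wherever $\cos^2(t/2)\notin I$. Thus
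$$\limsup_{\lambda\to\infty}\int_I\tau\le|I|\int_I\frac{ds}{\pi\sqrt{s(1-s)}}=\frac2\pi|I|^2(1+O(\delta)).$$
Insert $\int_I\tau^{-1}\ge|I|^2/\int_I\tau$ into (26), and let $\delta\to0$. This gives $\liminf_{\lambda\to\infty}\min_a\kappa_\lambda(a)\ge\pi$.

*The upper limit.* We estimate (13). By (12), $|R_s|^2\operatorname{Re}G$ is a probability density on the circle.

First let $t$ stay at distance at least $\delta$ from $0$ and $\pi$, and put $\ell=\log\cot^2(t/2)$. By (27), uniformly in such $t$,
$$\frac{|G|^2}{\operatorname{Re}G}=\frac{2c_1|\sin t|\,|g|^2}{|\operatorname{Im}g|}\longrightarrow\frac\pi2\cdot\frac{1+\ell^2/\pi^2}{\cosh(\ell/2)}\le\frac\pi2.$$
The inequality holds because $\cosh(\ell/2)\ge1+\ell^2/8$ and $\pi^2>8$. So these $t$ contribute at most $\pi/2+o(1)$ to $\oint|R_s|^2|G|^2$, uniformly in $s$.

It remains to treat the two end arcs. By symmetry, take $|t-\pi|<\delta$. By (2),
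$$|G|^2\,dt=2c_1|\sin t|\,|g|^2\,|d\varphi|.$$
For $z,z'$ on the curve, the Cauchy–Schwarz inequality gives $|\varphi(z)-\varphi(z')|\le2|z-z'|$. Also, $\varphi$ is at most two-to-one there. So the part of the curve within distance $r$ of $\lambda s$ has $|d\varphi|$-measure at most $8r$. That part is empty for $r<c/\lambda$. Hence $\int|R_s|^2|d\varphi|\le C\lambda$.

Let $z=\Psi(e^{\mathrm it})$. The left endpoint $z_-=\Psi(-1)$ satisfies $|z_-|\le1/\lambda\le C|z|$. Consequently,
$$c_1\sin^2t\le C|\varphi(z)-\varphi(z_-)|\le C|z|,$$
so that $|\sin t|\le C|x|^{1/2}$. The arc therefore contributes at most
$$C\sup_{|x|\le\delta^2+C/\lambda}|x|^{1/2}\big(1+\big|\log|x|\big|\big)^2.$$
This tends to zero as $\lambda\to\infty$ and then $\delta\to0$. By (13), $\limsup_{\lambda\to\infty}\max_a\kappa_\lambda(a)\le\pi$. ∎
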